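\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cond}[1]{\mathrm{C}_{#1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Convex Contours and Power Concavity of Generalized Hyperbolic Distributions and Other\\ Normal Variance-Mean Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized hyperbolic distribution (GHD) is known to be quasi-concave, whatever its skewness. All normal variance-mean mixtures in two or more dimensions that share this property are determined, with no regularity assumption on the weight. Quasi-concavity is then strengthened to convexity of a negative power of the density. For the GHD, the best power valid for all values of the concentration and skewness is found for every index and dimension. For an arbitrary weight, the corresponding order of concavity is located to within $1/2$, and this constant cannot be lowered. Finally, a multiple scaled distribution is shown to be quasi-concave only if it is log-concave. In particular, the multiple scaled GHD has convex contours if and only if each index is at least one. Proofs are given in appendices.
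\end{abstract}

\section{Introduction}

In model-based clustering, data are described by a finite mixture and each component is read as a cluster. That reading is most convincing when the upper-level sets of each component density are convex, i.e., when the density is quasi-concave \citep[see][]{mcnicholas16}. Skewed and heavy-tailed components are often built as normal variance-mean mixtures \citep{bks82}. Examples include the generalized hyperbolic distribution \citep[GHD;][]{browne15} and, with one weight per principal axis, the multiple scaled distributions of \cite{forbes14}.

\cite{tortora19} introduce the multiple scaled GHD (MSGHD) and give two theorems on cluster convexity: the GHD is quasi-concave, and the MSGHD is quasi-concave when all of its indices exceed one. The strongest general results that we know of are due to \cite{yu17}, who proves quasi-concavity of the GHD and determines when it is log-concave. For other weights, Yu gives one sufficient condition for log-concavity and another for a single local maximum, leaving open which weights give convex contours. Power concavity, which lies between log-concavity and quasi-concavity, has been studied for skew-elliptical densities by \cite{azzalini12}. It has also been studied by \cite{liang26} for Green kernels of powers of the Dirichlet Laplacian, which are mixtures of heat kernels without drift.

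After some background (Section~\ref{sec:back}), a necessary and sufficient condition is given for a weight to produce convex contours at every skewness, together with a quantitative version (Section~\ref{sec:conv}). The two theorems of \cite{tortora19} are then put in sharp form (Section~\ref{sec:ghd}), and several other weights are examined (Section~\ref{sec:ill}).

\section{Normal Variance-Mean Mixtures}\label{sec:back}

A $p$-dimensional normal variance-mean mixture is the law of $\vmu+W\va+\sqrt{W}\,\mathbf{V}$, where $\mathbf{V}\sim\text{N}(\mathbf{0},\Sig)$, $\Sig$ is positive definite, and the weight $W>0$ is independent of $\mathbf{V}$ and has law $H$. The properties studied here are affine invariant. We therefore take $\vmu=\mathbf{0}$ and $\Sig=\mathbf{I}$, so that $\|\va\|^2$ stands for $\va'\Sig^{-1}\va$. The density is
\begin{equation}\label{eq:f}
f_{\va}(\vx)=\int_0^\infty(2\pi w)^{-p/2}\exp\left\{-\frac{\|\vx-w\va\|^2}{2w}\right\}H(dw).
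\end{equation}
It is positive and smooth away from the origin, where it may be infinite. When $H$ has a density $h$, write
$$g(w)=w^{-(p-1)/2}h(w).$$
The GHD with index $\lambda\in\R$ and concentration $\omega>0$ has $h(w)\propto w^{\lambda-1}e^{-\omega(w+1/w)/2}$. A multiple scaled density is, after a rotation, a product of $p$ univariate densities of the form \eqref{eq:f}. For the MSGHD, the factors are GHDs with indices $\lambda_1,\ldots,\lambda_p$.

\begin{definition}
Let $F$ be a function from a convex set to $[0,\infty]$. For $0<\kappa<\infty$, $F$ has order $\kappa$ if $F^{-1/\kappa}$ is convex, where $0^{-1/\kappa}=\infty$ and $\infty^{-1/\kappa}=0$. It has order $0$ if it is quasi-concave, and order $\infty$ if it is log-concave.
\end{definition}

Order $\kappa$ is often called $s$-concavity, with $s=-1/\kappa$. It implies every smaller order, can be checked along lines, and, for $\kappa<\infty$, passes to pointwise limits in $[0,\infty]$. If $F=e^{-\Psi}$ on an interval, with $\Psi$ twice differentiable, then $F$ has order $\kappa\in(0,\infty)$ if and only if
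\begin{equation}\label{eq:diff}
\kappa\Psi''+(\Psi')^2\ge0.
\end{equation}

We use three results of \citet[Theorems 1 and 2, Corollaries 1 and 2]{yu17}.
\begin{itemize}
\item[(Y1)] If $g$ is unimodal, then $f_{\va}$ has only one local maximum. For $p=1$, it is quasi-concave.
\item[(Y2)] If $g$ is log-concave, then so is $f_{\va}$.
\item[(Y3)] A GHD is log-concave if and only if $\lambda\ge(p+1)/2$.
\end{itemize}

\section{Cluster Convexity}\label{sec:conv}

Let $p\ge2$. A constant weight gives a Gaussian density, so suppose that $W$ is not constant. For any function $g$ on $(0,\infty)$, define its tilts by
$$g_{c,d}(w)=g(w)e^{-c/w-dw},\qquad c,d\ge0.$$

\begin{definition}
Let $0\le\kappa<\infty$. The weight satisfies condition $\cond{\kappa}$ if it has a density that is positive and continuous on an open interval $I$ and zero elsewhere, and every tilt $g_{c,d}$ has order $\kappa$.
\end{definition}

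The first main result, Theorem~\ref{thm:qc} in Appendix~\ref{app:qc}, is that
$$f_{\va}\text{ is quasi-concave for every }\va\quad\Longleftrightarrow\quad\cond{0}.$$
Moreover, if $\cond{0}$ fails, then $f_{\va}$ has a non-convex upper-level set for every sufficiently large $\|\va\|$. The condition has a simple description: $g$ is unimodal, $\log g$ is concave in $w$ to the left of the mode, and $\log g$ is concave in $1/w$ to the right of the mode.

The quantitative version, Theorem~\ref{thm:power} in Appendix~\ref{app:power}, states that, for $0<\kappa<\infty$,
$$\cond{\kappa+1/2}\quad\Longrightarrow\quad f_{\va}\text{ has order }\kappa\text{ for every }\va\quad\Longrightarrow\quad\cond{\kappa}.$$
For no $\kappa>0$ can the constant $1/2$ be lowered.

These conditions are easily checked for smooth weights. If $\chi(u)=-\log g(e^u)$ is twice continuously differentiable for $e^u\in I$, then $\cond{\kappa}$ is equivalent to
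\begin{equation}\label{eq:crit}
\chi''(u)+\max_{0\le\theta\le1}\left\{(2\theta-1)\chi'(u)-\kappa\theta^2\right\}\ge0\qquad\text{whenever }e^u\in I.
\end{equation}
In particular, the contours are convex at every skewness exactly when
\begin{equation}\label{eq:crit0}
\chi''+|\chi'|\ge0.
\end{equation}

\section{Generalized Hyperbolic and Multiple Scaled Distributions}\label{sec:ghd}

For the GHD, the order can be found exactly. By Theorem~\ref{thm:ghd} in Appendix~\ref{app:power}, the largest order shared by all $p$-dimensional GHDs with index $\lambda$ is
\begin{equation}\label{eq:kstar}
\kappa^*(\lambda,p)=
\begin{cases}
(p+1)/2-\lambda&\text{if }\lambda\le(p-1)/2,\\
p-2\lambda&\text{if }(p-1)/2<\lambda<p/2,\\
0&\text{if }p/2\le\lambda<(p+1)/2,\\
\infty&\text{if }\lambda\ge(p+1)/2.
\end{cases}
\end{equation}
The last line is (Y3). The first two lines strengthen quasi-concavity for every $\lambda<p/2$, and the third shows that no such uniform strengthening exists for the remaining indices. For instance, every normal inverse Gaussian density ($\lambda=-1/2$) has order $p/2+1$.

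There is a consequence for probabilities. By \cite{borell75}, a law $P$ on $\R^p$ with a positive continuous density satisfies
$$P(\theta A+(1-\theta)B)\ge\min\{P(A),P(B)\}$$
for all compact sets $A,B$ and all $\theta\in(0,1)$ if and only if its density has order $p$. By \eqref{eq:kstar}, all GHDs with index $\lambda$ have this property if and only if $|2\lambda-1|\ge p$.

Multiple scaled distributions behave differently, because for them quasi-concavity and log-concavity coincide (Theorem~\ref{thm:ms} in Appendix~\ref{app:ms}). For $p\ge2$ and any values of the other parameters, the MSGHD is therefore quasi-concave if and only if $\min_j\lambda_j\ge1$. \cite{tortora19} raise the possibility of a quasi-concave MSGHD with indices of both signs, and this rules it out.

\section{Illustrations}\label{sec:ill}

Throughout this section $p\ge2$. Note that $\chi(u)$ equals $(p+1)u/2$ minus the log-density of $\log W$.

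\subsection{Weights That Give Convex Clusters}

If $\log W$ has a smooth log-concave density on an interval, then $\chi''\ge0$ and \eqref{eq:crit0} holds in every dimension. This covers the GHD, as well as log-normal, Weibull, Pareto and beta prime weights.

For a log-normal weight with $\Var(\log W)=\sigma^2$, we have $\chi''=\sigma^{-2}$, and $\chi'$ takes every real value. The maximum in \eqref{eq:crit} is at least $-\kappa/4$, with equality when $\chi'=\kappa/2$. Thus $\cond{\kappa}$ holds exactly for $\kappa\le4/\sigma^2$. In every dimension, the best order valid at all skewnesses lies between $4/\sigma^2-1/2$ and $4/\sigma^2$.

For a Birnbaum--Saunders weight with shape $a$ and unit scale, the density of $\log W$ is proportional to $\cosh(u/2)\exp\{-a^{-2}\cosh u\}$, which is bimodal when $a>2$. Nevertheless,
$$\chi''+\chi'\ge a^{-2}e^u+\frac{p+1}{2}-\frac34>0,$$
so the contours are always convex.

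\subsection{A Log-Concave Weight That Does Not}

Let $a=(p-1)/2$ and $h(w)\propto e^w$ on $(a/2,a)$. Then $h$ is log-concave and $g$ is unimodal. By (Y1) and (Y2), $f_{\va}$ has a single local maximum and all of its univariate projections are log-concave. However, $\chi''+|\chi'|=a-2w<0$ at $u=\log w$. Hence $f_{\va}$ fails to be quasi-concave for all large $\|\va\|$. The conclusion of (Y1) thus cannot be upgraded to convex contours in any dimension $p\ge2$.

\section{Discussion}

When the skewness of a component is estimated freely, convexity has to hold at every skewness if it is to be guaranteed in advance. The weights that provide this guarantee have been identified in both the single scaled and the multiple scaled cases. For the MSGHD, the constraint used by \cite{tortora19} turns out to be the weakest possible, apart from its boundary.

Some questions are not settled here. For $\kappa>0$ and a general weight, Theorem~\ref{thm:power} brackets the best order but does not give its exact value. When $\cond{0}$ fails, we have not determined how much skewness is needed to destroy convexity. Finally, the coalesced GHD of \cite{tortora19} is a mixture of a GHD and an MSGHD, and our results do not decide when it is quasi-concave.

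\appendix

\section{Quasi-Concavity of Normal Variance-Mean Mixtures}\label{app:qc}

Following \cite{yu17}, we restrict the density to lines. Let $\ve$ be a unit vector, let $\vz'\ve=0$, and put $b=\va'\ve$, $c=\|\vz\|^2/2$ and $d=(\|\va\|^2-b^2)/2$. Expanding the square in \eqref{eq:f} gives
\begin{equation}\label{eq:line}
f_{\va}(\vz+y\ve)=(2\pi)^{-(p-1)/2}e^{\vz'\va}\int_0^\infty\phi(y\mid bw,w)\,H_{c,d}(dw),
\end{equation}
where $\phi(\cdot\mid bw,w)$ is the $\text{N}(bw,w)$ density and
$$H_{c,d}(dw)=w^{-(p-1)/2}e^{-c/w-dw}H(dw).$$
For $c>0$, the measure $H_{c,d}$ is finite and all of its negative moments are finite. If $p\ge2$, monotone convergence shows that the restriction to a line through the origin is a pointwise limit of restrictions with $c>0$. To prove that $f_{\va}$ has a given finite order, it is therefore enough to consider $c>0$.

\begin{lemma}\label{lem:shape}
Let $g$ be positive and continuous on an open interval $I\subset(0,\infty)$. All tilts of $g$ are quasi-concave if and only if there is an $m\in[0,\infty]$ such that
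\begin{itemize}
\item[(a)] on $I\cap(0,m)$, $g$ is non-decreasing and $\log g$ is a concave function of $w$, and
\item[(b)] on $I\cap(m,\infty)$, $g$ is non-increasing and $\log g$ is a concave function of $1/w$.
\end{itemize}
If $g$ is twice continuously differentiable and $0\le\kappa<\infty$, all tilts have order $\kappa$ if and only if \eqref{eq:crit} holds.
\end{lemma}

\begin{proof}
Put $\psi=-\log g$ and suppose that all tilts are quasi-concave. Given $w_1<w_2$ in $I$, we can arrange $g_{c,d}(w_1)=g_{c,d}(w_2)$, with $c=0$ if $\psi(w_1)\ge\psi(w_2)$ and with $d=0$ if $\psi(w_1)\le\psi(w_2)$. Quasi-concavity of this tilt gives
\begin{equation}\label{eq:chord}
\psi\le\ell\quad\text{on }[w_1,w_2],
\end{equation}
where $\ell$ agrees with $\psi$ at $w_1$ and $w_2$, and is affine in $w$ in the first case and affine in $1/w$ in the second. Because $g$ is itself quasi-concave, it is non-decreasing up to some $m$ and non-increasing thereafter. Now \eqref{eq:chord} gives (a) and (b).

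Conversely, assume (a) and (b). For $w\ne m$, the right derivative of $-\log g_{c,d}$ is $D(w)=\psi'(w)-c/w^2+d$, where $\psi'$ is the right derivative of $\psi$. To the left of $m$, $D$ is non-decreasing. To the right of $m$, $w^2\psi'(w)$ is non-decreasing, and hence so is $w^2D(w)$. If $w_1<m<w_2$, then $\psi'(w_1)\le0\le\psi'(w_2)$, so $D(w_1)\le D(w_2)$. Thus, once $D$ is positive it stays positive, and the continuous function $g_{c,d}$ is quasi-concave.

Now let $g$ be twice continuously differentiable. At $u=\log w$, we have $w\psi'=\chi'$ and $w^2\psi''=\chi''-\chi'$. So (a) says that $\chi'\le0$ and $\chi''-\chi'\ge0$, while (b) says that $\chi'\ge0$ and $\chi''+\chi'\ge0$. These imply \eqref{eq:crit0}. Conversely, under \eqref{eq:crit0}, $e^u\chi'(u)$ is non-decreasing wherever it is positive. Hence $\chi'$ stays positive once it is positive, and (a) and (b) follow.

For $\kappa>0$, put $x=\chi'(u)$, $\zeta=c/w$ and $\xi=dw$. Inequality \eqref{eq:diff} for $g_{c,d}$ at $w$ reads
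$$\chi''(u)-x+2\zeta+(x-\zeta+\xi)^2/\kappa\ge0.$$
The minimum over $\zeta,\xi\ge0$ of the sum of the last two terms is $0$ for $x\le0$, $x^2/\kappa$ for $0\le x\le\kappa$, and $2x-\kappa$ for $x\ge\kappa$. This equals $\max_{0\le\theta\le1}(2\theta x-\kappa\theta^2)$, which gives \eqref{eq:crit}.
\end{proof}

\begin{theorem}\label{thm:qc}
Let $p\ge2$, and let $H$ be any law on $(0,\infty)$ other than a point mass. The following are equivalent.
\begin{itemize}
\item[(i)] The density $f_{\va}$ is quasi-concave for every $\va$.
\item[(ii)] The densities $f_{\va_n}$ are quasi-concave for some sequence with $\|\va_n\|\to\infty$.
\item[(iii)] Condition $\cond{0}$ holds. That is, $H$ has a density that is positive and continuous on an open interval and zero elsewhere, and $g$ satisfies (a) and (b) of Lemma~\ref{lem:shape}.
\end{itemize}
\end{theorem}

\begin{proof}
Under (iii), $H_{c,d}$ has the unimodal density $g_{c,d}$. By (Y1), the function \eqref{eq:line} is quasi-concave in $y$ for $c>0$, which proves (i). Clearly (i) implies (ii). Assume (ii).

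\emph{Step 1: the tilted laws are unimodal.} Fix $c>0$ and $d\ge0$. Because $p\ge2$, for large $n$ there is a line for which \eqref{eq:line} holds with $\va=\va_n$, with these $c$ and $d$, and with $b=b_n=(\|\va_n\|^2-2d)^{1/2}$. Let $\widetilde W$ have law proportional to $H_{c,d}$, and let $Z$ be an independent standard normal variable. Then
\begin{equation}\label{eq:Yn}
Y_n=\widetilde W+b_n^{-1}\widetilde W^{1/2}Z
\end{equation}
has a quasi-concave density, and $Y_n\to\widetilde W$ almost surely. A law is called unimodal if its distribution function is convex to the left of some point, a mode, and concave to the right of it. Weak limits of unimodal laws are unimodal \citep[Chapter~1]{dj88}. Hence $H_{c,d}$ is the sum of a possible atom at its mode and an absolutely continuous part. The density of the latter is non-decreasing to the left of the mode and non-increasing to the right.

\emph{Step 2: choice of a version.} It follows that $H$ is the sum of at most one atom and a part with density $h$. Using $(c,d)=(1,0)$, we may choose $h$ so that $g$ has one-sided limits in $[0,\infty]$ at every $w>0$. After changing countably many values, we may also suppose that
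\begin{equation}\label{eq:version}
g(w)=\max\{g(w-),g(w+)\}.
\end{equation}
Two functions that have one-sided limits and agree almost everywhere have the same one-sided limits. So, for this single version of $g$ and all $c>0$, $d\ge0$, the function $g_{c,d}$ is non-decreasing up to the mode of $H_{c,d}$ and non-increasing from there on. Being integrable, it is finite except possibly at that mode. Letting $c\downarrow0$ shows that all tilts are quasi-concave.

\emph{Step 3: there is no atom and no pole.} Suppose that $H$ has an atom at $m$, or that $g(m)=\infty$, for some $m>0$. Then $m$ is the mode of $H_{c,d}$ for all $c>0$ and $d\ge0$. For $w_1<w_2<m$, letting $d\to\infty$ in $g_{c,d}(w_1)\le g_{c,d}(w_2)$ gives $g(w_1)=0$. For $m<w_1<w_2$, letting $c\to\infty$ in $g_{c,d}(w_2)\le g_{c,d}(w_1)$ gives $g(w_2)=0$. Thus $h=0$ almost everywhere and $H$ is a point mass, a contradiction.

\emph{Step 4: continuity.} The set $\{g>0\}$ is an interval, and $\psi=-\log g$ is finite on its interior $I$. The derivation of \eqref{eq:chord} did not use continuity, and \eqref{eq:chord} gives $\psi(w\pm)\le\psi(w)$ for $w\in I$. The reverse inequalities follow from \eqref{eq:version}. So $g$ is continuous on $I$. Setting $h=0$ at the endpoints of $I$ gives $\cond{0}$.
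\end{proof}

\section{Power Concavity}\label{app:power}

\subsection{Background}

We use the following form of the Borell--Brascamp--Lieb inequality \citep{borell75,bl76}. If $F(y,w)$ has order $\kappa>1$ on a product of two intervals and is integrable in $w$ for each $y$, then $\int F(y,w)\,dw$ has order $\kappa-1$.

For $k>0$, $a\ge0$ and $r>0$, define
\begin{equation}\label{eq:L}
L_a(r)=\int_0^\infty\{t(t+2)\}^{k-1}e^{-at(t+2)/2-rt}\,dt.
\end{equation}
Let $T$ have density proportional to the integrand, so that
$$(\log L_a)'(r)=-\E T,\qquad(\log L_a)''(r)=\Var T.$$
The first inequality below is an instance of a classical moment inequality for log-concave functions \citep[see][]{borell73}. Its short proof is included.

\begin{lemma}\label{lem:T}
Let $k>1/2$ and $\kappa=\min\{k,2k-1\}$. Then $\kappa\Var T\le(\E T)^2$. If $a=0$, then also $r\Var T\le\E T\,(1+\E T)$.
\end{lemma}

\begin{proof}
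The integrand in \eqref{eq:L} has the form $t^{\kappa-1}e^{-\ell(t)}$ with $\ell$ convex. Indeed, $(t+2)^{k-1}$ is log-concave for $k\ge1$, and $(1+2/t)^{k-1}$ is log-concave for $k<1$. Integration by parts, in which the boundary terms vanish, gives
\begin{equation}\label{eq:parts}
\E[T\ell'(T)]=\kappa,\qquad\E[T^2\ell'(T)]=(\kappa+1)\E T.
\end{equation}
The non-decreasing functions $t$ and $\ell'(t)$ have non-negative covariance under the size-biased law of $T$. That is, $\E[T^2\ell'(T)]\,\E T\ge\E[T^2]\,\E[T\ell'(T)]$. Hence $(\kappa+1)(\E T)^2\ge\kappa\E[T^2]$, which is the first inequality.

If $a=0$, then $t\ell'(t)=rt+\kappa-\eta(t)$, where $\eta(t)=k+(k-1)t/(t+2)$. So \eqref{eq:parts} gives
$$r\E T=\E\eta(T),\qquad r\Var T=\E T+\Cov(T,\eta(T)).$$
For $k\le1$, $\eta$ is non-increasing and therefore $r\Var T\le\E T$. For $k>1$, we have $\eta(t)\le k(1+t)$, so $r\E T\le k(1+\E T)$. The first inequality then gives $r\Var T\le r(\E T)^2/k\le\E T\,(1+\E T)$.
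\end{proof}

\subsection{The Generalized Hyperbolic Distribution}

\begin{theorem}\label{thm:ghd}
Let $p\ge1$ and $\lambda\in\R$. Every $p$-dimensional GHD with index $\lambda$ has the order $\kappa^*(\lambda,p)$ given in \eqref{eq:kstar}. For each $\kappa>\kappa^*(\lambda,p)$, some $p$-dimensional GHD with index $\lambda$ does not have order $\kappa$.
\end{theorem}

\begin{proof}
Put $k=(p+1)/2-\lambda$. The case $k\le0$ is (Y3), so let $k>0$. Then $\kappa^*=0$ for $k\le1/2$, and $\kappa^*=\min\{k,2k-1\}$ for $k>1/2$. The density is proportional to
$$e^{\va'\vx}\,G\left(\sqrt{(\omega+\|\va\|^2)(\omega+\|\vx\|^2)}\right),\qquad G(r)=r^{1/2-k}K_{k-1/2}(r),$$
where $K$ is the modified Bessel function of the third kind. By \citet[10.32.8]{dlmf}, $G(r)$ is a constant multiple of
$$\int_1^\infty(s^2-1)^{k-1}e^{-rs}\,ds=e^{-r}L_0(r).$$
After an affine change of parameter, the restriction of the density to a line is thus proportional to $e^{-\Psi(y)}$, where
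\begin{equation}\label{eq:Psi}
\Psi(y)=r-by-\log L_0(r),\qquad r=\sqrt{\delta^2+y^2},
\end{equation}
for some $|b|<1$ and $\delta>0$. Every pair with $0\le b<1$ and $\delta>0$ occurs. To see this, take $\omega=\delta\sqrt{1-b^2}$, $\|\va\|^2=\omega b^2/(1-b^2)$, and a line containing $\mathbf{0}$ and $\va$.

\emph{The order is attained.} For $k\le1/2$, quasi-concavity follows from \eqref{eq:line} and (Y1), because every tilt of $g$ is a generalized inverse Gaussian density up to a constant, and so is unimodal. Let $k>1/2$ and $\kappa=\kappa^*$. Write $q=\E T$ and $s=\Var T$, with $a=0$, and put $z=|y|/r\in[0,1)$. Then
$$\Psi'=(1+q)\frac yr-b,\qquad\Psi''=\frac{(1+q)(1-z^2)}{r}-sz^2.$$
Because $|b|\le1$, we have $|\Psi'|\ge\{qz-(1-z)\}_+$, where $x_+=\max\{x,0\}$. Also, $(A-B)_+^2\ge A^2-2AB$ for $A,B\ge0$, and $\kappa s/q^2\le1$ by Lemma~\ref{lem:T}. Therefore
$$(\Psi')^2\ge\frac{\kappa s}{q^2}\{qz-(1-z)\}_+^2\ge\kappa sz^2-2\kappa\frac sq\,z(1-z).$$
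The second inequality of Lemma~\ref{lem:T} says that $s/q\le(1+q)/r$. Hence
$$\kappa\Psi''+(\Psi')^2\ge\frac{\kappa(1+q)}{r}\left\{1-z^2-2z(1-z)\right\}=\frac{\kappa(1+q)(1-z)^2}{r}\ge0,$$
which is \eqref{eq:diff}.

\emph{The order cannot be increased.} Suppose that all GHDs with index $\lambda$ have order $\kappa\in(0,\infty)$. Letting $\delta\downarrow0$ and $b\uparrow1$ in \eqref{eq:Psi} shows that $L_0^{-1/\kappa}$ is convex on $(0,\infty)$. It is strictly increasing, so it grows at least linearly. Since $L_0(r)\sim2^{k-1}\Gamma(k)r^{-k}$ as $r\to\infty$, we get $\kappa\le k$.

The derivative $\kappa^{-1}|L_0'|L_0^{-1-1/\kappa}$ is positive and non-decreasing, so it is bounded as $r\downarrow0$. In that limit, \eqref{eq:L} gives
$$|L_0'(r)|\asymp r^{-2k},\qquad
L_0(r)\asymp\begin{cases}r^{1-2k}&\text{if }k>1/2,\\ \log(1/r)&\text{if }k=1/2,\\ 1&\text{if }k<1/2.\end{cases}$$
For $k\le1/2$, the derivative is unbounded, so no $\kappa>0$ is possible. For $k>1/2$, it is comparable to $r^{(2k-1)/\kappa-1}$, which forces $\kappa\le2k-1$.
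\end{proof}

\subsection{General Weights}

The next proof compares the weight with an extremal one that it crosses at most twice. This device goes back to \cite{karlin68}, and \cite{yu17} uses it with exponential functions. Two further families are needed here. The last family is handled by applying the Borell--Brascamp--Lieb inequality to a perspective function, much as in \cite{liang26}, where the exponent $p-2\lambda$ of \eqref{eq:kstar} also appears.

\begin{lemma}\label{lem:comp}
Let $k>1/2$. Let $\gamma$ be a probability density on $(0,\infty)$ whose negative moments are all finite and whose tilts all have order $k$. Then, for every $b\in\R$,
$$F(y)=\int_0^\infty\phi(y\mid bw,w)\gamma(w)\,dw$$
has order $\kappa=k-1/2$ on $\R$.
\end{lemma}

\begin{proof}
The hypotheses are unaffected by rescaling $w$. By scaling and reflection we may take $b=1$, the case $b=0$ following by a limit. The function $\Psi=-\log F$ is smooth, and
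\begin{equation}\label{eq:post}
\Psi'(y)=y\E V-1,\qquad\Psi''(y)=\E V-y^2\Var V,
\end{equation}
where $V=1/w$ under the probability measure proportional to $\phi(y\mid w,w)\gamma(w)\,dw$. It is enough to prove that
\begin{equation}\label{eq:goal}
\kappa\Psi''(y)+\{\Psi'(y)\}_+^2\ge0\qquad\text{for }y>0.
\end{equation}
Indeed, $\Psi(-y)=\Psi(y)+2y$. So $\Psi''(-y)=\Psi''(y)$ and $|\Psi'(-y)|=|\Psi'(y)+2|\ge\{\Psi'(y)\}_+$, and \eqref{eq:diff} follows on all of $\R$.

Fix $y>0$ and consider the functions
$$\gamma_0(w)=\begin{cases}
Ae^{dw},&0\le d<1/2\quad\text{(first family)},\\
A(a+w)^{-k},&0<a<\infty\quad\text{(second family)},\\
Aw^{-k}e^{c/w},&0\le c<y^2/2\quad\text{(third family)},
\end{cases}$$
with $A>0$. Define $F_0$ and $\Psi_0$ by using $\gamma_0$ in place of $\gamma$. They are finite and smooth near $y$, and the analogue of \eqref{eq:post} holds.

\emph{Step 1: each $\Psi_0$ satisfies \eqref{eq:diff} at $y$.} We use the standard integral
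\begin{equation}\label{eq:exp}
\int_0^\infty\phi(y\mid w,w)e^{-\theta w}\,dw=\frac{\exp\{y(1-\sqrt{1+2\theta})\}}{\sqrt{1+2\theta}},\qquad y>0,\ \theta>-1/2.
\end{equation}
For the first family, it gives $\Psi_0'=\sqrt{1-2d}-1$ and $\Psi_0''=0$.

For the second family, write $(a+w)^{-k}=\Gamma(k)^{-1}\int_0^\infty\theta^{k-1}e^{-\theta(a+w)}d\theta$, apply \eqref{eq:exp}, and substitute $\theta=t(t+2)/2$. This shows that $F_0$ is proportional to $L_a$ on $(0,\infty)$. By Lemma~\ref{lem:T}, it has order $\min\{k,2k-1\}\ge k-1/2$ there.

For the third family, the integrand defining $F_0$, raised to the power $-1/(k+1/2)$, is proportional to
$$w\exp\{s(y,w)/w\},\qquad s(y,w)=\frac{(y-w)^2/2-c}{k+1/2}.$$
The function $(s,w)\mapsto we^{s/w}$ is convex on $\R\times(0,\infty)$ and increasing in $s$, and $s(y,w)$ is convex. So the integrand has order $k+1/2$ in $(y,w)$. By the Borell--Brascamp--Lieb inequality, $F_0$ has order $k-1/2$ on $(\sqrt{2c},\infty)$.

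\emph{Step 2: matching.} By \eqref{eq:post}, $\Psi'(y)>-1$. In the first family, $\Psi_0'(y)$ takes every value in $(-1,0]$. In the other two, it depends continuously on $a$ and $c$, by dominated convergence. It tends to $0$ as $a\to\infty$, and as $a\downarrow0$ it tends to its value at $c=0$. In the third family, $V$ has density proportional to
$$v^{k-3/2}\exp\{-(y^2/2-c)v-1/(2v)\}.$$
As $c\uparrow y^2/2$, the integral of this function diverges, because $k>1/2$, while its integral over any bounded interval stays bounded. Hence $\Psi_0'(y)\to\infty$. The second and third families therefore supply every positive value of $\Psi_0'(y)$.

Choose $\gamma_0$ with $\Psi_0'(y)=\Psi'(y)$, taking it from the first family if $\Psi'(y)\le0$. Then choose $A$ so that $F_0(y)=F(y)$. By Step 1, $\Psi_0$ satisfies \eqref{eq:goal} at $y$.

\emph{Step 3: comparison.} For the three families, the set $\{\gamma>\gamma_0\}$ equals
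$$\{\gamma_{0,d}>A\},\qquad\{\gamma^{-1/k}<A^{-1/k}(a+w)\},\qquad\{\gamma_{c,0}^{-1/k}<A^{-1/k}w\},$$
respectively. Each is an interval, because the tilts of $\gamma$ have order $k$. Let $\sigma$ be the image of the signed measure $\phi(y\mid w,w)\{\gamma(w)-\gamma_0(w)\}\,dw$ under $v=1/w$. It is non-negative on an interval with endpoints $v_1\le v_2$ and non-positive elsewhere; if the interval is empty, take $v_1=v_2=0$. By Step 2, $\int d\sigma=\int v\,d\sigma=0$.

If $v_2=\infty$, then $(v-v_1)\,d\sigma$ is non-negative with total mass zero, so $\sigma=0$. Otherwise,
$$\int v^2\,d\sigma=\int(v-v_1)(v-v_2)\,d\sigma\le0.$$
In both cases, $V$ has the same mean under $\gamma$ as under $\gamma_0$, and no larger a variance. By \eqref{eq:post}, $\Psi''(y)\ge\Psi_0''(y)$, and \eqref{eq:goal} follows.
\end{proof}

\begin{theorem}\label{thm:power}
Let $p\ge2$ and $0<\kappa<\infty$, and let $H$ be any law on $(0,\infty)$ other than a point mass.
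\begin{itemize}
\item[(i)] If $f_{\va_n}$ has order $\kappa$ along some sequence with $\|\va_n\|\to\infty$, then $\cond{\kappa}$ holds.
\item[(ii)] If $\cond{\kappa+1/2}$ holds, then $f_{\va}$ has order $\kappa$ for every $\va$.
\item[(iii)] In (ii), $\cond{\kappa+1/2}$ cannot be replaced by $\cond{k}$ for any $k<\kappa+1/2$. If $\kappa\ge1$, then in (i) $\cond{\kappa}$ cannot be replaced by $\cond{k}$ for any $k>\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:qc}, $\cond{0}$ holds. Fix $c>0$ and $d\ge0$. The variables $Y_n$ in \eqref{eq:Yn} have positive continuous densities $q_n$ of order $\kappa$. Their limit has a density $q\propto g_{c,d}$, which is positive and continuous on $I$. Take $w_0<w<w_1$ in $I$ and a small $\varepsilon>0$. For $i=0,1$, the interval $[w_i-\varepsilon,w_i+\varepsilon]$ contains a point at which $q_n$ equals its average over that interval. The chord of the convex function $q_n^{-1/\kappa}$ between these two points gives a lower bound for $q_n$ on $[w-\varepsilon,w+\varepsilon]$, and hence for its average there. As $n\to\infty$, the three averages converge to those of $q$. Letting $\varepsilon\downarrow0$ afterwards gives
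$$q(w)^{-1/\kappa}\le\frac{w_1-w}{w_1-w_0}\,q(w_0)^{-1/\kappa}+\frac{w-w_0}{w_1-w_0}\,q(w_1)^{-1/\kappa}.$$
So $g_{c,d}$ has order $\kappa$. The case $c=0$ follows by a limit.

(ii) Every tilt of $g_{c,d}$ is a tilt of $g$. For $c>0$, Lemma~\ref{lem:comp} therefore applies to \eqref{eq:line}, with $\gamma\propto g_{c,d}$ and $k=\kappa+1/2$.

(iii) For the first claim, we may assume that $1/2<k<\kappa+1/2$, because $\cond{k}$ becomes stronger as $k$ grows. For $0<\varepsilon<1$, take the weight with $g(w)\propto w^{-k}e^{1/(2w)}$ on $(\varepsilon,1)$. Then $g_{c,d}^{-1/k}$ is proportional to $we^{s(w)/w}$, where $s(w)=(c-1/2+dw^2)/k$ is convex. So $\cond{k}$ holds. With $r=\|\vx\|$,
$$f_{\mathbf{0}}(\vx)\propto\int_1^{1/\varepsilon}v^{k-3/2}e^{-(r^2-1)v/2}\,dv.$$
Suppose that this has order $\kappa$ for every $\varepsilon$. Then the limit $F(r)$ of the integral, as $\varepsilon\downarrow0$, has order $\kappa$ on $(1,\infty)$. As $r\downarrow1$, we have $F(r)^{-1/\kappa}\asymp(r-1)^{(k-1/2)/\kappa}$, and the exponent lies in $(0,1)$. But a positive convex function that tends to zero as $r\downarrow1$ is $O(r-1)$, a contradiction.

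For the second claim, take the GHD with $\lambda=(p+1)/2-\kappa$. By Theorem~\ref{thm:ghd}, it has order $\kappa$ for all $\va$ and $\omega$. Here $g(w)\propto w^{-\kappa}e^{-\omega(w+1/w)/2}$. If $\cond{k}$ held for every $\omega$, then letting $\omega\downarrow0$ would show that $w^{\kappa/k}$ is convex, which is false for $k>\kappa$.
\end{proof}

\section{Quasi-Concavity of Multiple Scaled Distributions}\label{app:ms}

We allow each weight to act on a block of coordinates; multiple scaled distributions have blocks of size one. The idea of the proof is due to \cite{debreu82}: in a quasi-convex sum of functions of separate variables, a non-convex term has to be offset by extra convexity in the others. A positive density on a half-line cannot provide this.

\begin{theorem}\label{thm:ms}
Let $M\ge2$ and $f(\vx_1,\ldots,\vx_M)=\prod_{j=1}^Mf_j(\vx_j)$, where $f_j$ is a density of the form \eqref{eq:f} on $\R^{p_j}$, with skewness $\va_j$ and an arbitrary weight $W_j$.
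\begin{itemize}
\item[(i)] The density $f$ is quasi-concave if and only if every $f_j$ is log-concave.
\item[(ii)] If the $f_j$ are GHDs, then $f$ is quasi-concave if and only if $\lambda_j\ge(p_j+1)/2$ for every $j$. In particular, an MSGHD with $p\ge2$ is quasi-concave if and only if $\lambda_j\ge1$ for every $j$.
\item[(iii)] The density $f$ is quasi-concave for all $\va_1,\ldots,\va_M$ if and only if each $W_j$ is constant or has a density $h_j$ for which $w^{-(p_j-1)/2}h_j(w)$ is log-concave.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A product of log-concave functions is log-concave, which gives sufficiency. For necessity, use \eqref{eq:f} to write $f_j(\vx)=\exp\{\va_j'\vx-\rho_j(\|\vx\|)\}$. Here $\rho_j$ is smooth with $\rho_j'>0$ on $(0,\infty)$, and $\rho_j(0)=\rho_j(0+)\in[-\infty,\infty)$ by monotone convergence. Choose unit vectors $\ve_j$ with $\va_j'\ve_j\le0$, and put $\psi_j(t)=-\log f_j(t\ve_j)$ for $t>0$. Then $\psi_j'>0$ and $\psi_j''=\rho_j''$.

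Fixing any other blocks away from the origin, we see that $\psi_1(s)+\psi_2(t)$ is quasi-convex on $(0,\infty)^2$. Its derivative at $(s,t)$ in the direction $(\psi_2'(t),-\psi_1'(s))$ is zero. A quasi-convex function has no strict local maximum along a line, so
$$\psi_1''(s)\psi_2'(t)^2+\psi_2''(t)\psi_1'(s)^2\ge0\qquad\text{for all }s,t>0.$$
Suppose that $\psi_1''(s)<0$ for some $s$, and put $\varepsilon=-\psi_1''(s)/\psi_1'(s)^2>0$. Then $(1/\psi_2')'\le-\varepsilon$ on all of $(0,\infty)$, which is impossible because $1/\psi_2'>0$. So $\rho_1$ is convex and increasing on $(0,\infty)$. In particular, $\rho_1(0+)$ is finite. Hence $\rho_1(\|\vx\|)$ is convex and $f_1$ is log-concave. The same argument applies to each block.

(ii) Combine (i) with (Y3).

(iii) Sufficiency follows from (i) and (Y2). Conversely, by (i), $f_j$ is log-concave for every $\va_j$. Suppose that $W_j$ is not constant. If $p_j\ge2$, then Theorem~\ref{thm:power}(i) shows that $g_j(w)=w^{-(p_j-1)/2}h_j(w)$ has every finite order. Thus $-\log g_j=\lim_{\kappa\to\infty}\kappa(g_j^{-1/\kappa}-1)$ is convex. If $p_j=1$, then $W_j$ is the limit, as $\alpha_j\to\infty$, of the variables $W_j+\alpha_j^{-1}W_j^{1/2}Z$, which have log-concave densities. A weak limit of such laws is a point mass or has a log-concave density \citep[Chapter~2]{dj88}, and the result follows.
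\end{proof}

\end{document}
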